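# Behavioral-feedback SIR epidemic model: closed-form invariants of motion for rational prevalence responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alutto, Cianfanelli, Como, Fagnani and Parise found a closed-form invariant of motion for the SIR model with transmission rate $b(x)/(1+ay)$, where $x$ and $y$ are the susceptible and infected fractions. We determine all transmission rates that are rational functions of $y$ alone and admit an invariant expressible by quadratures. They form five families, two of which come from rational solutions of the Painlevé equations IV and XXXIV. For positive non-increasing rates outside these families, neither the infection peak nor the cost of the filling-the-box strategy has a formula by quadratures. We also show that $1/(1+ay)$ is the only rational response to prevalence that gives such an invariant for every non-decreasing positive rational factor $b(x)$.

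**Keywords:** Epidemic models, Susceptible-Infected-Recovered model, Liouvillian first integrals, Painlevé equations.

## I. Introduction

Many explicit results on the SIR model [3] come from its invariant of motion, which expresses the peak and the final size of an outbreak through the initial state. Behavioral-feedback SIR models, introduced in [4], let the transmission rate fall as prevalence rises. It is natural to ask which of them retain an explicit invariant.

For the rate $b(x)/(1+ay)$, which generalizes [5], an invariant is derived in [1]. It is used there to compute the infection peak and the cost of the filling-the-box strategy, and broader dependences on $y$ are proposed as future work. The sequel [2] proves that this strategy is optimal for a wide class of monotone rates. It avoids invariants, remarking that they are not available in general. Analytic invariants exist near every non-equilibrium state, so the question is whether they have a *closed form*. We use the standard meaning of this term: a function is Liouvillian if it is built from rational functions by finitely many algebraic operations, exponentials and integrations.

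We answer the question for every rational rate $\beta(y)$, with no bound on its degree. Theorem 1 lists five families, and three consequences follow.

- No Liouvillian invariant exists for $b/(1+ay^n)$ or $b/(1+ay)^n$, for any $a,b>0$ and integer $n\ge2$. This includes the rate $b/(1+ay^2)$ of [6].
- There are positive decreasing rates on $[0,1]$, not covered by [1], with elementary invariants coming from Painlevé equations.
- Among rational responses to prevalence, only that of [1] works for every non-decreasing positive rational factor $b(x)$.

Nonintegrability of the SEIR model, in a different sense, is proved in [7]. The closest work to ours is Demina's classification of Liouvillian integrable polynomial Liénard systems [8], from which we take the use of Puiseux series at infinity. With $q=\gamma/\beta$ and time $\log x$, our model becomes the Liénard equation $\ddot y-(1+q'(y))\dot y+q(y)=0$. Polynomial $q$ therefore falls under the criteria of [8], where rational Liénard systems are left as an open direction. Our main contribution is the case in which $q$ has poles, where the Painlevé equations appear.

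Several ingredients are known. The reductions to Bessel, Airy and separable equations are of classical type [9]. Equation (13) below is the compatibility condition of an isomonodromic pair [10]. Planar foliations were built from algebraic solutions of Painlevé VI in [11], and the last step of Section IV follows an idea from the structure theory in [12].

Section II states the classification and derives its consequences. Section III studies invariant curves in the complex state space. Section IV proves that the list is complete, and Section V constructs the invariants. Section VI discusses open questions.

## II. Behavioral-feedback SIR epidemic model

### A. Model definition

We consider

$$\dot x=-\beta xy,\qquad \dot y=\beta xy-\gamma y,\tag{1}$$

with $\gamma>0$. Unless stated otherwise, $\beta$ is a nonzero rational function of $y$ alone. Put $q=\gamma/\beta$, so that the reproduction number is $x/q(y)$. The orbits satisfy

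$$x\frac{dy}{dx}=q(y)-x.\tag{2}$$

An *invariant of motion* is a nonconstant function $H$, on some open set, that is constant along orbits. Equivalently, $XH=0$, where

$$X=x\partial_x+(q(y)-x)\partial_y .$$

A function is *Liouvillian* if it lies in a finite tower of differential fields of meromorphic functions that starts from $\mathbb C(x,y)$. Each step adjoins an algebraic element, or an element $f$ such that $df$ or $df/f$ has coefficients in the previous field.

We allow complex coefficients, and call $q(y)$ and $\varepsilon^{-1}q(\varepsilon y+y_*)$ *equivalent*, for $\varepsilon\ne0$ and $y_*\in\mathbb C$. The substitution $(x,y)\mapsto(\varepsilon x,\varepsilon y+y_*)$ relates the corresponding equations (2). Equivalence thus preserves the existence of a Liouvillian invariant. It also preserves the *slope* $\lim_{y\to\infty}q(y)/y$.

### B. Invariant of motion

**Theorem 1.** *Let $\beta(y)$ be a nonzero rational function. Model (1) has a Liouvillian invariant of motion if and only if $q=\gamma/\beta$ is equivalent to one of the following:*

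*(A) an affine function;*

*(B) $y^2+\lambda y$, with $\lambda\in\{\frac12,\frac32,\frac52,\dots\}$;*

*(C) $y^n+y/n$, with $n\in\mathbb Z$ and $|n|\ge3$;*

*(D) a rational solution, for some constant $\tau$, of the Painlevé XXXIV equation*

$$qq''-\tfrac12q'^2=q^2(2q+y)+\tau;\tag{3}$$

*(E) a rational solution of slope $0$ or $-1$, for some constants $\sigma,\tau$, of the Painlevé IV equation*

$$qq''-\tfrac12q'^2=q^2\left[\tfrac12(q+y)(3q+y)-\sigma\right]+\tau.\tag{4}$$

The proof occupies Sections III–V. The function $z\mapsto\sqrt2\,q(\sqrt2z)$ turns (4) into the standard Painlevé IV equation with parameters $(\sigma,4\tau)$. Murata's theorem [13] states that, for $\tau\neq0$, a rational solution exists if and only if $\sigma\in\mathbb Z$ and

$$-2\tau=(2j-\sigma+1)^2\quad\text{or}\quad-2\tau=(2j-\sigma+\tfrac13)^2$$

for some $j\in\mathbb Z$, and that this solution is unique. The solutions in (E) are those given by generalized Hermite polynomials [14].

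**Lemma 1.** *Let $q$ be non-affine, with $P$ distinct poles. As $y\to\infty$:*

*(i) in (D), $2q+y=O(y^{-2})$;*

*(ii) in (E) with slope $-1$, $q+y=O(y^{-1})$;*

*(iii) in (E) with slope $0$, $q\sim\kappa/y$ for a nonzero integer $\kappa$. Moreover, the poles are simple and $\sigma+P$ is an odd integer.*

*Proof.* The left side of (3) and (4) is $O(q^2/y^2)$. In (3), if the slope is not $-1/2$, then $q^2(2q+y)$ has nonzero degree and cannot be balanced. Dividing (3) or (4) by $q^2$ now gives (i) and (ii).

For slope $0$, (4) gives $q^2y^2/2\sim-\tau$. Hence $q\sim\kappa/y$ with $\kappa^2=-2\tau\ne0$. Comparing leading terms at a pole shows that it is simple with residue $\pm1$, so $\kappa\equiv P\pmod 2$. Murata's theorem gives $\sigma\equiv\kappa+1\pmod2$. ∎

**Example 1.** Put $Y=y+1/10$ and

$$\beta(y)=\gamma\,\frac{16-Y^4}{Y(Y^4+48)}.$$

This rate is positive and decreasing on $[0,1]$, with $\beta(0)/\gamma\approx3.3$. It belongs to (E), with $\sigma=0$ and $\tau=-9/2$. Direct differentiation shows that

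$$H=xY+\frac{x^2}2+4\log\left|\frac{x(Y^2+4)-8Y}{x(Y^2-4)+8Y}\right|$$

is an invariant of motion.

### C. Behavioral responses

The list becomes short if the response is required to be monotone on the whole half-line, as saturating responses are.

**Corollary 1.** *Let $\beta(y)$ be rational, and finite, positive and non-increasing on $[0,\infty)$. A Liouvillian invariant exists if and only if one of the following holds:*

*(i) $\beta=b/(1+ay)$, with $a\ge0$;*

*(ii) $\beta=b/[(1+a_1y)(1+a_2y)]$, with $a_1>a_2>0$ and $(a_1-a_2)\gamma/b\in\{\frac12,\frac32,\dots\}$;*

*(iii) $\gamma/\beta=C(y+\delta)^n+(y+\delta)/n$, with $C,\delta>0$ and an integer $n\ge3$.*

*Proof.* Since $q$ is positive and non-decreasing, it can neither have negative slope nor tend to zero. By Lemma 1, only the polynomials in (A)–(C) remain. In (B) the discriminant is $\lambda^2>0$, so the zeros are real, and hence negative. In (C), the point $-\delta$ is the only zero of $q''$, so it is real. It is also a zero of $q$, so it is negative. The converse follows from Theorem 1. ∎

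The rates $b/(1+ay^n)$ and $b/(1+ay)^n$, with $a,b>0$ and $n\geq2$, have none of these forms. The next result shows how rarely a closed form survives a change of the factor $b$.

**Corollary 2.** *Let $h(y)$ be a real rational function with $h(0)=1$.*

*(i) If $\beta=bh(y)$ has a Liouvillian invariant for uncountably many constants $b>0$, then $h=1/(1+ay)$ or $h=1-ay$ for some real $a$. These two responses have one for every $b>0$.*

*(ii) The rate $\beta=bx(1-ay)$, with $ab\ne0$, has no Liouvillian invariant.*

*Consequently, $\beta=b(x)h(y)$ has a Liouvillian invariant for every rational $b(x)$ that is positive and non-decreasing on $(0,1]$ if and only if $h=1/(1+ay)$.*

*Proof.* (i) Assume that $q$ is not affine. The finite nonzero slopes in Theorem 1 form a countable set, and such a slope determines $b$. The remaining normal forms are countable, by Murata's theorem. So two of the functions $\gamma/(bh)$ are equivalent, that is,

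$$tq(y)=\varepsilon^{-1}q(\varepsilon y+y_*)\quad\text{with } 0<t\ne1.$$

The affine map $y\mapsto\varepsilon y+y_*$ then has infinite order and permutes the zeros and poles of $q$. There is thus at most one such point, and $q=C(y-c)^n$. By Lemma 1, the only non-affine possibility in the list is $n=-1$. Conversely, $1/y$ solves (4) with $\sigma=2$ and $\tau=-1/2$.

(ii) Put $\lambda=\gamma/(ab)$, $v=1/a-x-y$ and $t=\lambda/x-v^2/2$. This birational change gives $\lambda\,dv/dt=t+v^2/2$. This is the Riccati form of Airy's equation, which has no algebraic solution [15].

As in Lemma 2 below, a Liouvillian invariant would give a rational $A(t,v)$ with

$$\lambda A_t+\big((t+v^2/2)A\big)_v+1=0.$$

A pole of $A$ in $v$ would be an algebraic solution of the Riccati equation. Hence $A$ is a polynomial in $v$. It is nonzero, and the term of highest degree gives a contradiction.

The last claim follows from (i), (ii) and the invariant of [1]. ∎

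### D. Peak of infection

In [1], the peak of infection and the cost of filling the box are one-variable functions of a Liouvillian invariant. We now rule out every formula of that shape outside the list.

Let $\beta(y)$ be rational, positive and non-increasing on $[0,1]$. Consider initial states with $y>0$, $x>q(y)$ and $x+y<1$, and let $y_{\max}(x,y)$ be the peak of infection. If $y<\bar y<y_{\max}$, the orbit first meets the capacity $\bar y$ at an abscissa $\xi>q(\bar y)$. Filling the box then costs

$$J(x,y)=\frac1{\gamma\bar y}\int_{q(\bar y)}^{\xi}\Big(1-\frac{q(\bar y)}s\Big)ds,$$

which is the optimal cost [2].

**Corollary 3.** *If such a rate is outside the list of Theorem 1, then neither $y_{\max}$ nor $J$ equals $\Theta\circ H$ on any open set, with $H$ real Liouvillian and $\Theta$ of class $\mathcal C^1$.*

*Proof.* Both functions are locally constant along orbits. Their gradients do not vanish, because the orbits cross $x=q(y)$ and $y=\bar y$ transversally. So $H$ would be nonconstant with $XH=0$. ∎

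## III. Geometric considerations on the complex state space

From now on $q$ is not affine. We use the following notation.

- $Q$ is the monic denominator of $q$, and $P$ is the number of distinct poles.
- At a pole $c$, $q\sim k_c(y-c)^{-m_c}$.
- At infinity, $q\sim ky^n$. If $n\le1$, we write $q=\alpha y+\alpha_0+O(1/y)$; in this case $P\ge1$.

Define $\mathcal Lf=Xf+q'f=xf_x+((q-x)f)_y$, and note that $(Xf)_y=\mathcal Lf_y$.

### A. Integrating factors

The form $M\omega$, with $\omega=dy-x^{-1}(q-x)\,dx$, is closed exactly when

$$XM=-q'M.\tag{5}$$

**Lemma 2.** *A Liouvillian invariant exists if and only if some $A\in\mathbb C(x,y)$ satisfies*

$$\mathcal LA+q''=0.\tag{6}$$

*Proof.* Singer's theorem [16] states that a planar polynomial vector field with a nonconstant Liouvillian first integral has an integrating factor with rational logarithmic differential. This gives a solution $M$ of (5) with $A=M_y/M$ rational. Differentiating $X\log M=-q'$ in $y$ yields (6).

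Conversely, (6) says that $A\,dy-x^{-1}(q'+(q-x)A)\,dx$ is closed. The exponential $M$ of its integral solves (5), and $\int M\omega$ is an invariant. ∎

### B. Branches and invariant curves

A *branch* is a formal Puiseux series $\eta(x)$ at $x=\infty$ that solves (2). Limits of such series refer to their leading terms. No constant is a branch.

**Lemma 3.**

*(i) Every bounded branch tends to a pole $c$. Exactly $m=m_c$ branches tend to $c$. They are conjugate, with $\eta-c\sim(k_c/x)^{1/m}$.*

*(ii) If $n\ge2$, exactly $n$ branches are unbounded. They are conjugate, with $\eta\sim(x/k)^{1/n}$.*

*We call the branches in (i) and (ii)* steep. *Along them, $q'(\eta)$ is unbounded.*

*(iii) If $n\le1$, an unbounded branch satisfies either $x/\eta\to\alpha-1\neq0$, in which case we call it* linear, *or $x/\eta\to0$ and $\alpha>1$. Two distinct unbounded branches differ by $Cx^\alpha(1+o(1))$, with $C\ne0$.*

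*(iv) If an algebraic solution of (2) is bounded at $x=0$, its limit $z$ is a zero of $q$. Two distinct solutions with the same limit $z$ have a difference of order $q'(z)$ in $x$. In particular, $q'(z)>0$.*

*(v) If $n\le1$, algebraic solutions are bounded near every $x\ne0$. One that is unbounded at $x=0$ has order $\alpha<0$ there, as does its difference with any other algebraic solution.*

*Proof.* If $\eta$ is bounded, then $x\eta'\to0$, so $q(\eta)\sim x$ and the limit is a pole. Choose a local coordinate $\zeta$ at $c$ with $q=\zeta^{-m}$. Equation (2) becomes $\zeta(\eta)=x^{-1/m}(1+\eta')^{-1/m}$. For each choice of $x^{-1/m}$, this is a fixed-point equation that is contracting for the valuation, so it has exactly one solution. This proves (i). The same argument with $q=\zeta^n$ proves (ii). In these two cases, $q'(\eta)\sim-mx/(\eta-c)$ and $q'(\eta)\sim nx/\eta$.

The other claims follow by comparing leading terms in (2) and in

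$$x\frac{(\eta-\tilde\eta)'}{\eta-\tilde\eta}=\frac{q(\eta)-q(\tilde\eta)}{\eta-\tilde\eta}.\qquad∎$$

A *curve* is a nonconstant squarefree $F\in\mathbb C[x,y]$, with no factor in $\mathbb C[x]$, all of whose roots $y=\eta(x)$ are branches. It *carries* a pole $c$ if the branches tending to $c$ are among its roots.

The polynomial field $QX$ has no zero with $x\ne0$. In that region, curves are therefore smooth and coprime curves are disjoint. Vertical tangencies occur there exactly on the lines $y=c$, and have the local form $x-x_0\sim C(y-c)^{m_c+1}$.

Let $l=\deg_xF\geq1$. Normalize $F$ and write

$$F=x^lL(y)\,G,\qquad G=1+\frac{\phi_1(y)}x+\dots+\frac{\phi_l(y)}{x^l},$$

with $L$ monic. Then $L=\prod(y-c)^{m_c}$ over the carried poles, and

$$G=(1+o(1))\prod_{\eta\to c}\frac{y-\eta}{y-c}\prod_{\eta\to\infty}\Big(1-\frac y\eta\Big).\tag{7}$$

Here the products run over the bounded and the unbounded roots, and the prefactor depends only on $x$.

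**Lemma 4.** *Let $F$ be a curve, and put $\phi_0=1$ and $\phi_{l+1}=0$.*

*(i) $XG=-\phi_1'G$, that is,*

$$\phi_{j+1}'=q\phi_j'+(\phi_1'-j)\phi_j,\qquad0\le j\le l.\tag{8}$$

*(ii) If $n\le1$ and $F$ has $e$ linear roots, then*

$$\phi_1'=e(1-\alpha)+\sum_{c\text{ carried}}\Big[\frac{m_ck_c}{(y-c)^{m_c+1}}+\text{polar terms of lower order}\Big].\tag{9}$$

*The lower-order terms are absent when $m_c=1$.*

*(iii) $F$ has a steep root.*

*Proof.* (i) Since $F$ divides $QXF$, the quotient $XG/G$ belongs to $\mathbb C(y)[x]$. It tends to $-\phi_1'$ as $x\to\infty$, so it equals $-\phi_1'$.

(ii) Take the coefficient of $1/x$ in $G_y/G$, using (7).

(iii) Otherwise $n\le1$ and $L=1$, so all the $\phi_j$ are polynomials. By (9), $\phi_1'$ is constant. Let $\phi_j$ be the first nonconstant coefficient. By (8), $\phi_j'$ is a nonzero constant. Then (8) shows that $\phi_{j+1}'$ has a pole, a contradiction. ∎

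### C. Two alternatives

**Lemma 5.** *Every rational solution of (6) has the form*

$$A=A_0+\frac{Q'}Q+\sum_i\rho_i\frac{\partial_yF_i}{F_i},\qquad A_0=\sum_jT_j(y)x^j\in\mathbb C[x,x^{-1},y],\tag{10}$$

*with distinct irreducible curves $F_i$ and nonzero constants $\rho_i$. Put $\rho_c=\rho_i$ if $F_i$ carries $c$, and $\rho_c=0$ if no $F_i$ does. One of the following holds.*

*(I) $T_j=0$ for $j\geq1$, all $\rho_i=-1$, and every steep branch is a root of some $F_i$. If $n\ge2$, then also $A_0=0$.*

*(II) $n\le1$, all poles are simple, $A_0$ has leading term $\theta x$ for a constant $\theta\ne0$, and $1+\rho_c=\theta k_c$ for every $c$.*

*Proof.* Expand $A$ in partial fractions in $y$ over the field of Puiseux series. At a pole $c$ of $q$, the most singular terms of (6) force $A=m_c/(y-c)+O(1)$.

At any other pole $\eta$ of $A$, write $A\sim C(x)(y-\eta)^{-s}$. The two leading orders of (6) show that $\eta$ is a branch and that

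$$xC'=(s-1)q'(\eta)C.$$

By Lemma 4(iii), some conjugate of $\eta$ is steep. Since $xC'/C$ is bounded, we get $s=1$, and $C$ is constant.

The polynomial part $A_0$ has no pole on a line $x=x_0\ne0$. Otherwise $x\partial_xA$ would be more singular there than all other terms of (6). This proves (10).

Now let $\eta\to c$ be a branch, and put $m=m_c$ and $\rho=\rho_c$. Write $A=\rho/(y-\eta)+B(x)+O(y-\eta)$. The constant term of (6) reads

$$xB'+q'(\eta)B=-(1+\rho/2)\,q''(\eta).$$

Since $xB'=O(B)$ and $q'(\eta)$ is unbounded, $(\eta-c)B\to(1+\rho/2)(m+1)$.

On the other hand, $\sum1/(1-\zeta)=(m-1)/2$, where the sum runs over the $m$-th roots of unity $\zeta\ne1$. So (10) gives

$$(\eta-c)B=(\eta-c)A_0(x,\eta)+m+\rho(m-1)/2+o(1).$$

Comparing the two expressions,

$$(\eta-c)\,A_0(x,\eta)\to1+\rho_c.\tag{11}$$

Suppose that $n\ge2$. The leading terms of (6) at $y=\infty$ force $A\sim-n/y$, so $A_0=0$. By (11), every $\rho_c=-1$. Summing residues then gives residue $-1$ at the unbounded branches. This is (I).

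Suppose that $n\le1$. If $T_j=0$ for $j\ge1$, then (11) and Lemma 4(iii) give (I). Otherwise let $N\ge1$ be the top exponent of $x$ in $A_0$. The coefficient of $x^{N+1}$ in (6) shows that $T_N$ is constant. The left side of (11) then grows like $x^{N-1/m}$. Hence $N=m=1$, and (II) follows. ∎

### D. The Painlevé equations

For any $A$, put $D=\mathcal LA+q''$ and $S=A_y-A^2/2$. Direct computation gives

$$D_y-AD=XS+2q'S+q'''.\tag{12}$$

We are thus led to the equation

$$XS+2q'S+q'''=0.\tag{13}$$

**Lemma 6.** *(i) A rational solution of (13) cannot have a simple pole at a steep branch.*

*(ii) Equation (13) has a solution in $\mathbb C(y)[x]$ of degree $1$ in $x$ if and only if $q$ is equivalent to a solution of (3). The same holds with degree $2$ and (4). For solutions of (3) and (4), one can take, respectively,*

$$S=-(x+2q+y),\qquad S=\sigma-\tfrac12x^2-x(q+y)-\tfrac12(q+y)(3q+y).\tag{14}$$

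*Proof.* (i) The residue $C\neq0$ would satisfy $xC'/C=-q'(\eta)$, which is unbounded.

(ii) Write $S=S_2x^2+S_1x+S_0$. The positive powers of $x$ in (13) give

$$S_2'=0,\qquad S_1'=2S_2(1+q'),\qquad S_0'=S_1+qS_1'+2q'S_1.$$

Integrating, scaling and translating yields (14). The constant term of (13), multiplied by $q$, is $(q^2S_0+qq''-q'^2/2)'=0$. This is (3) or (4). All the steps are reversible. ∎

## IV. Completeness of the classification

We prove the "only if" part of Theorem 1 by treating the two alternatives of Lemma 5.

### A. The first alternative

**Proposition 1.** *In alternative (I), $q$ is equivalent to a member of (B), (C), (D) or (E).*

*Proof.* Let $F=\prod F_i$. Then $L=Q$ and $A=A_0-G_y/G$. By Lemma 4(i), equation (6) becomes $\mathcal LA_0=-(q+\phi_1)''$.

*Step 1: $q+\phi_1$ is affine.* For $n\ge2$ this follows from $A_0=0$. For $n\le1$, use

$$\phi_2'=(q+\phi_1)\phi_1'-\phi_1.$$

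At $c$, the function $\phi_1'$ has a pole of order exactly $m_c+1$, by (9), while $\phi_2'$ has a pole of at most that order. So $q+\phi_1$ has no poles. It is $O(y)$ at infinity by (9), and hence it is affine.

Write $q'+\phi_1'=-\lambda$. Then $M=x^\lambda/G$ solves (5). Differentiating $XG=-\phi_1'G$ in $y$ and evaluating at a root gives $x\frac d{dx}G_y(x,\eta)=\lambda G_y(x,\eta)$. Thus

$$G_y(x,\eta)=x^\lambda/r_\eta,\tag{15}$$

where the nonzero constant $r_\eta$ is the residue of $M$ at $\eta$.

By (7), $G_y(x,\eta)\sim m_c/(\eta-c)$ if $\eta\to c$. If $n\geq 2$ and $\eta$ is unbounded, then $G_y(x,\eta)\sim-n/\eta$. Hence $\lambda=1/m_c$ for every pole, and $\lambda=-1/n$ if $n\ge2$. Within each conjugate group of steep branches in Lemma 3, the residues are distinct and differ by roots of unity.

*Step 2: the case $n\ge2$.* The sign of $\lambda$ excludes poles, so $q$ is a polynomial. The $n$ roots have distinct residues. Each is therefore the only common root of $F$ and (15), and is a rational function of $s=x^{1/n}$. It satisfies

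$$\frac sn\frac{d\eta}{ds}=q(\eta)-s^n.$$

There is no pole at $s=0$. A pole of order $p$ at $s\ne0$ requires $p+1=np$, so $n=2$.

For $n\ge3$ we obtain $\eta=y_*+Cs$, and substitution gives (C). For $n=2$, the difference $\eta(s)-\eta(-s)$ is odd in $s$. By Lemma 3(iv), $q$ has a zero at which $q'\in\{\frac12,\frac32,\dots\}$. This is (B).

*Step 3: counting roots when $n\le1$.* All poles now have the same order $m=1/\lambda$. Evaluating $q'+\phi_1'=-1/m$ at infinity with (9) gives

$$(e-1)(\alpha-1)=1+1/m.$$

If $e\ge2$, then $\alpha>1$, and two linear branches cannot differ by $Cx^\alpha$. Also $e\ne1$. Therefore $e=0$ and $\alpha=-1/m$, and all roots of $F$ are steep.

The last equation of (8) is $q\phi_l'/\phi_l=l-\phi_1'$, where $\phi_l=F(0,y)/L$. At $y=\infty$, it shows that exactly $p=ml$ roots are unbounded at $x=0$. The same computation shows that each $F_i$ has at least one such root.

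At a zero $z$ of $F(0,\cdot)$ of multiplicity $n_z$, the same equation gives $q'(z)(n_z-1)=l+1/m$. Thus $n_z\ge2$, and

$$\mu_z:=mq'(z)=\frac{p+1}{n_z-1}.\tag{16}$$

Put $s=x^{1/m}$, and let $F^{(1)},F^{(2)}\in\mathbb C(s)[y]$ be coprime monic factors of $F$. As $s\to0$, let $F^{(i)}$ have $p_i$ unbounded roots and $n_{iz}$ roots tending to $z$. Let $\delta$ count the pairs of roots, one from each factor, that tend to the same pole as $s\to\infty$.

The resultant of the two factors has no zero or pole with $s\ne0$, because their roots are bounded there and never meet. It is thus a monomial, and its behavior at infinity shows that it is $Cs^{-\delta}$. Computing its order at $s=0$ by Lemma 3(iv)–(v) gives

$$\sum_z\big(\mu_zn_{1z}n_{2z}-p_1n_{2z}-p_2n_{1z}\big)=p_1p_2-\delta.\tag{17}$$

*Step 4: the residues $r_\eta$ are all equal up to sign if $m\le2$, and $F$ is irreducible if $m\geq2$.* Split the $F_i$ into two nonempty groups, if possible, and apply (17). Here $\delta=0$, $p_1,p_2\ge1$ and $p_1+p_2=p$. So some term of the sum is positive. With $i=n_{1z}$ and $j=n_{2z}$, formula (16) turns this into

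$$ij>p_1j(j-1)+p_2i(i-1).$$

Hence $i,j\ge1$ and $(i-j)^2+(i-1)(j-1)<1$. That is, $i=j=1$.

Let $m\ge2$. A loop around $x=0$ permutes the roots of $F^{(1)}$ that tend to $z$. By (15), it multiplies their residues by a primitive $m$-th root of unity. Thus $m$ divides $i$, a contradiction. So $F$ is irreducible, and $r_\eta^m$ is the same for all roots.

Let $m=1$, so that $r_\eta$ is constant on each $F_i$. Integrate $M=x^{l+1}Q/F$ around a fixed small circle centered at $z$, and let $x\to0$. This shows that the two roots tending to $z$ have opposite residues. Now fix a residue $r$, and take as the first group all $F_i$ with residue $\pm r$. We conclude that the second group must be empty.

*Step 5: the case $m\le2$.* All residues are $\pm r$. Put $\tilde A=M_y/M=-G_y/G$ and

$$S=\tilde A_y-\frac{\tilde A^2}2-\frac{M^2}{2r^2}.$$

This is a rational function, and it solves (13) by (5) and (12). Its double poles at the roots of $F$ cancel, and Lemma 6(i) excludes simple poles. So $S\in\mathbb C(y)[x]$, with degree $2/m$. Lemma 6(ii) gives (D) for $m=2$, and (E) with slope $-1$ for $m=1$.

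*Step 6: the case $m\ge3$.* By (15), grouping the roots by residue splits $F$ into $m$ factors over $\mathbb C(s)$. These are permuted cyclically by $s\mapsto e^{2\pi\mathrm i/m}s$. Each factor has one root tending to each pole as $s\to\infty$. As $s\to0$, it has $l$ unbounded roots and $\nu_z=n_z/m$ roots tending to $z$.

For two such factors, $\delta=P=l+\sum\nu_z$, and (17) becomes

$$\sum_z\nu_z(\mu_z\nu_z-2l+1)=l^2-l.$$

The product of the differences of their roots tending to $z$ is single-valued in $s$ near $0$. Its order $\mu_z\nu_z^2$ is therefore an integer. So is $\mu_z(m\nu_z-1)$, by (16). It follows that $\mu_z\nu_z$ is an integer.

If $l\ge2$, some $z$ must then satisfy $\mu_z\nu_z\ge2l$. But

$$\mu_z\nu_z=\frac{ml+1}{m-1/\nu_z}\le\frac{ml+1}{m-1}<2l.$$

Hence $l=1$. Translate $y$ so that $q+\phi_1=-y/m$. Since $\phi_2=0$, we get $y\phi_1'=-m\phi_1$. Thus $q=-y/m+Cy^{-m}$, which is equivalent to a member of (C). ∎

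### B. The second alternative

Scale the variables so that $\theta=1$, and hence $k_c=1+\rho_c$. Put

$$u=\sum_c\frac{k_c}{y-c},\qquad u_i=\sum_{F_i\text{ carries }c}\frac{k_c}{y-c},\qquad\tilde u=u+\sum_i\rho_iu_i=\sum_c\frac{k_c^2}{y-c}.$$

Then $q=\alpha y+\alpha_0+u$ and $A=A_0+u+\sum_i\rho_i\,\partial_yG_i/G_i$. By Lemma 4, equation (6) becomes $\mathcal L(A_0+u)+\tilde u''=0$. Its coefficients in $x$ give

$$\begin{aligned}T_0'&=1+\alpha,\\ T_{-1}&=q(T_0+u)+\tilde u'+\text{const},\\ T_{j-1}'&=(qT_j)'+jT_j\qquad(j<0).\end{aligned}\tag{18}$$

In particular, $Q$ divides $T_j$ for $j<0$.

**Lemma 7.** *In alternative (II), $\alpha\in\{0,-1\}$ and $T_j=0$ for all $j<0$.*

*Proof.* By induction, $\deg T_j\le1-j$. The coefficients $t_j$ of $y^{1-j}$ satisfy $t_1=1$ and

$$(2-j)t_{j-1}=(j+\alpha(2-j))t_j\qquad(j\le1).$$

They eventually vanish, so $\alpha=1-2/d$ for a positive integer $d$.

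For $j<0$, define the polynomial $W_j=(T_{j-1}-qT_j)/j$, so that $W_j'=T_j$. If some $T_j$ with $j<0$ is nonzero, then the least such $j$ satisfies

$$qW_j'=|j|W_j.\tag{19}$$

This forces $\alpha>0$, which proves the second claim when $d\le2$.

It remains to exclude $d\ge3$, that is, $1/3\le\alpha<1$. In that case $T_{-1}$ has degree exactly two, so $P\le2$.

Suppose that $P=2$. Place the poles at $\pm c$, with residues $k_\pm$. Then $T_{-1}$ is a multiple of $y^2-c^2$. Integrate $T_{-2}'=(qT_{-1})'-T_{-1}$ from $-c$ to $c$. Since $T_{-2}(\pm c)=0$, we get $k_++k_-=-2c^2/3$.

The residues of $T_{-1}$ in (18) vanish, which means

$$T_0(\pm c)\pm\alpha c+\alpha_0\pm k_\mp/c=0.$$

Subtracting these equations gives $k_++k_-=-2(1+2\alpha)c^2$. Hence $\alpha=-1/3$, a contradiction.

Suppose that $P=1$, and write $q=\alpha y+\alpha_0+k_0/y$. Since $T_{-1}$ is a polynomial vanishing at $0$, (18) gives

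$$T_0=(1+\alpha)y-\alpha_0,\qquad T_{-1}=\alpha(1+\alpha)y^2+\alpha_0y.$$

The Laurent polynomial $W=\sum_{j<0}W_jx^j$ satisfies $XW=-T_{-1}$. As $\alpha\notin\mathbb Z$, comparing coefficients in (2) produces a branch in integer powers of $x$,

$$\eta=-\frac x{1-\alpha}-\frac{\alpha_0}\alpha+\frac{k_0(1-\alpha)}{(1+\alpha)x}+\cdots.$$

The series $T_{-1}(\eta)=-x\frac d{dx}W(x,\eta)$ has zero constant term. That constant term equals $\alpha_0^2-2\alpha k_0$.

The zeros of $q$ are therefore $\alpha_0(-1\pm\mathrm i)/(2\alpha)$, and $q'$ takes the values $\alpha(1\mp\mathrm i)$ there. But (19) shows that $1/q$ has real residues, a contradiction. ∎

Consequently $A_0=x+T_0$, and

$$q(T_0+u)+\tilde u'\ \text{ is constant}.\tag{20}$$

**Proposition 2.** *In alternative (II) with $\alpha=0$, $q$ is equivalent to a member of (E).*

*Proof.* We show that every $\rho_i$ equals $-2$. This suffices, because $S=A_y-A^2/2$ then has at most simple poles on the $F_i$. By Lemmas 4(iii) and 6(i), it has none there. It is thus a solution of (13) in $\mathbb C(y)[x]$ of degree two, and Lemma 6(ii) applies.

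At infinity, (20) shows that $\alpha_0=0$ and that its constant value is $\kappa=\sum k_c$. Assume that there is at least one curve. Let $F_i$ have $d_i\ge1$ steep roots and $e_i$ linear roots, and let $d_0$ poles be carried by no $F_i$.

By Lemma 3(v), the roots are bounded near every finite $x$. So $F_i$ is a constant multiple of a polynomial that is monic in $y$, and $\deg_xF_i=e_i\ge1$. The function $g_i=F_i(0,y)/L_i$ has degree $e_i$. By (8) and (9),

$$qg_i'/g_i=u_i'.$$

At infinity, this gives $\kappa e_i=-(1+\rho_i)d_i$, which is nonzero because $1+\rho_i$ is a residue of $q$. Since $\kappa=d_0+\sum(1+\rho_i)d_i$, we obtain

$$\kappa=\frac{d_0}{1+\sum e_i}>0,\qquad\rho_i<-1.$$

Let $z$ be a zero of $q$, and let $n_i$ roots of $F_i$ tend to it as $x\to0$. Then $u_i'(z)=n_iq'(z)$, and (20) gives

$$q'(z)\Big(1+\sum\rho_in_i\Big)=\kappa.$$

If some $n_i$ is positive, then $q'(z)<0$. By Lemma 3(iv), no two roots have the same limit at $x=0$.

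The resultant of two different curves $F_i,F_j$ would thus have no zero in $\mathbb C$. However, by Lemma 3 its degree is $d_ie_j+d_je_i>0$. So there is a single curve $F$, and we drop the index.

The discriminant of $F$ has degree $2de$, again by Lemma 3, and does not vanish at $x=0$. Its zeros count the vertical tangencies. These are simple, and they are the transversal intersections of $F$ with the lines $y=c$. The polynomial $F(x,c)$ does not vanish at $x=0$. Its degree is $e-1$ if $c$ is carried, and $e$ otherwise. Hence

$$2de=(d+d_0)e-d.$$

This gives $\kappa=d_0/(1+e)=d/e$, and so $1+\rho=-1$. ∎

For the last case we use the regularity of the Gauss–Manin connection [17, Théorème II.7.9], in the following form. Let $M_0$ be a product of complex powers of rational functions of $(x,w)$, and let $\mathcal M=\mathbb C(x,w)M_0$. Then every class in $\mathcal M/\partial_x\mathcal M$ lies in a finite-dimensional differential module over $\mathbb C(w)$ whose singularities, including infinity, are regular. In particular, a class $\xi$ with $\partial_w\xi=-\xi$ is zero.

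**Proposition 3.** *In alternative (II) with $\alpha=-1$, equation (6) also has a solution satisfying alternative (I).*

*Proof.* Translate $y$ so that $\alpha_0=0$. Then (20) gives $T_0=0$. Put $w=xy+x^2/2$, so that $Xw=xu$. By Lemma 4 and (20), for a suitable constant $\nu$ the function

$$M=e^wM_0,\qquad M_0=x^\nu Q\prod F_i^{\rho_i},$$

solves (5).

In the birational coordinates $(x,w)$, the invariant $H=\int M\omega$ satisfies

$$dH=e^w(\omega_1\,dx+\omega_2\,dw),\qquad\omega_1,\omega_2\in\mathcal M.$$

Closedness means $\partial_w\omega_1+\omega_1=\partial_x\omega_2$. By regularity, $\omega_1=\partial_x(VM_0)$ for a rational $V$. Hence

$$H=VM+f(w),\qquad e^{-w}f'(w)\in\mathcal M.$$

Suppose that $f'\ne0$. Each $F_i$ has a steep root, along which $w$ is unbounded, so $F_i$ is not contained in a level set of $w$. A nonzero element of $\mathcal M$ is independent of $x$, so every $\rho_i$ must be an integer. Fixing a generic $x$ then shows that $e^{-w}f'(w)$ is rational in $w$.

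At any pole $w_0$ of $f'$, the function $\partial_wH=M/x$ is holomorphic for generic $x$. Thus $f'=\partial_wH-\partial_w(VM)$ has zero residue there. Repeated integration by parts now gives $f=e^wr(w)+\text{const}$, with $r$ rational. Moreover, $e^w$ is a rational multiple of $M$, since $f'$ is.

In all cases, after changing $V$ and subtracting a constant from $H$, we have $H=VM$ with $V$ rational and nonzero. Then $M/H=1/V$ solves (5), so $-V_y/V$ solves (6). This solution has no polynomial part in $y$, so it satisfies (I). ∎

Lemmas 2, 5 and 7 and Propositions 1–3 prove the "only if" part of Theorem 1.

## V. Construction of the invariants

**Proposition 4.** *Every member of (A)–(E) has a Liouvillian invariant.*

*Proof.* In (A), equation (2) is linear.

In (B), the substitution $y=-x\psi'/\psi$ linearizes (2). The linear equation has the solutions $\psi_\pm=x^{\lambda/2}I_{\pm\lambda}(2\sqrt x)$. These Bessel functions are elementary for half-integer $\lambda$, and

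$$H=\frac{y\psi_++x\psi_+'}{y\psi_-+x\psi_-'}$$

is an invariant.

In (C), the substitution $v=yx^{-1/n}$ separates the variables and gives

$$H=\frac n{n-1}x^{1-1/n}+\int\frac{dv}{1-v^n}.$$

Now let $q$ be a non-affine member of (D) or (E), and let $S$ be given by (14). Fix $x_0\in\mathbb C$ transcendental over the field $K$ generated over $\mathbb Q$ by the coefficients of $q$ and $S$. Consider the linear equation in $y$

$$\psi''+\tfrac12S(x_0,y)\psi=0.\tag{21}$$

*Step 1: $\sqrt Q\,\psi$ is entire for every solution $\psi$.* Near $(x_0,c)$, the field $QX$ is transversal to $y=c$. It therefore has a holomorphic invariant $h$ with $h(x,c)=x$. The derivative $h_y=xh_x/(x-q)$ vanishes to order exactly $m_c$ on $y=c$.

By (12), the Schwarzian derivative $\{h,y\}$ solves (13). Hence $(S-\{h,y\})/h_y^2$ is constant along orbits. It is holomorphic off $y=c$, and the orbits cross that line, so it equals $U(h)$ with $U$ holomorphic.

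The chain rule for Schwarzian derivatives shows that the solutions of (21) are $h_y^{-1/2}\chi(h)$, where $\chi''+\frac12U\chi=0$. So $\sqrt Q\,\psi$ is holomorphic at $c$.

*Step 2: some solution has a rational logarithmic derivative.* We use the standard description of an irregular singularity [15, Ch. 8]. Consider a second-order equation with rational coefficients and formal solutions $e^{\pm E(y)}y^{\mu_\pm}(1+O(1/y))$ at infinity, where $E$ is a polynomial of positive degree. Its monodromy at infinity is conjugate to the product of $\operatorname{diag}(e^{2\pi\mathrm i\mu_\pm})$ and $2\deg E$ unipotent Stokes matrices, which are alternately upper and lower triangular. A formal solution fixed by all the Stokes matrices converges.

Apply this to the equation satisfied by $\sqrt Q\,\psi$, whose monodromy is trivial by Step 1.

In (D), and in (E) with slope $-1$, Lemma 1 and equations (3)–(4) show that $S(x_0,y)$ tends to $-x_0$ and to $-x_0^2/2$, respectively. So $\deg E=1$. The product of a diagonal, an upper unipotent and a lower unipotent matrix is the identity only if all three are. Both formal solutions therefore converge.

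In (E) with slope $0$, we have

$$-\tfrac12S(x_0,y)=\tfrac14(y+x_0)^2+\kappa-\tfrac12\sigma+O(1/y).$$

So $\deg E=2$ and $\mu_\pm=(P-1)/2\pm(\kappa-\sigma/2)$. These are integers by Lemma 1(iii). The product of the four Stokes matrices is therefore the identity.

Let $s_1,\dots,s_4$ be their off-diagonal entries. Multiplying out gives $s_1s_2=0$, $s_3=-s_1$ and $s_4=-s_2$. So either both upper or both lower matrices are trivial, and one formal solution converges.

In every case, we obtain a solution for which $\psi'/\psi$ is meromorphic on the Riemann sphere. Thus $A=-2\psi'/\psi$ is rational and satisfies $A_y-A^2/2=S(x_0,y)$.

*Step 3: restoring the variable $x$.* The fields $\mathbb C$ and $\overline{\mathbb C(x)}$ are algebraically closed, with the same transcendence degree over $K$. There is therefore a $K$-isomorphism between them that sends $x_0$ to $x$. It yields $A\in\overline{\mathbb C(x)}(y)$ with $A_y-A^2/2=S$.

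By (12) and (13), $D=\mathcal LA+q''$ satisfies $D_y=AD$. Since $S$ does not vanish at $y=\infty$, neither does $A$. The logarithmic derivative of a nonzero rational function does vanish there, so $D=0$.

Equation (6) is affine in $A$ and has rational coefficients. Averaging $A$ over its conjugates over $\mathbb C(x,y)$ therefore gives a rational solution. Lemma 2 completes the proof of the proposition and of Theorem 1. ∎

## VI. Conclusion

We have classified the SIR models whose transmission rate is a rational function of prevalence and which have an invariant of motion expressible by quadratures. Apart from $b/(1+ay)$ and $b(1-ay)$, each rational response admits one for at most countably many values of $b$. Only $1/(1+ay)$ retains one for every non-decreasing positive rational factor $b(x)$. Methods that avoid closed-form invariants, such as that of [2], are therefore needed for most rational responses.

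Our results do not classify the rates $b(x)h(y)$ for a fixed nonconstant $b$, or non-rational responses such as $e^{-ay}$. They also do not exclude formulas in non-Liouvillian special functions, such as Bessel functions of general order. Equation (13) is a natural starting point for classifying those.
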